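\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\eop}{\hfill\rule{.08in}{.08in}\medskip}

\title{\bf Heterogeneous Distributed Subgradient with Private Optimizers\\
and a Network-Free Optimal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A push-sum algorithm for convex optimization over time-varying directed graphs
is proposed in which every agent has its own order of operations, its own
optimizer, and its own computing speed. The error of each agent's current
iterate is shown to be at most the average of the agents' private errors plus a
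network term that is $o(1/\sqrt T)$ after $T$ rounds. If agent $i$ needs $\tau_i$
rounds per subgradient of a $G_i$-Lipschitz cost and a minimizer lies within
distance $R$ of the starting point, the error is at most
$(1+o(1))\frac{R}{n\sqrt T}\sum_i G_i\sqrt{\tau_i}$, with no knowledge of the
network beyond out-degrees. This removes the exponential network factor from
the leading term of a theorem of Lin and Liu. A matching lower bound shows that
no algorithm has a smaller dimension-free constant.
\end{abstract}

\section{Introduction}

The distributed subgradient method of Nedi\'c and Ozdaglar \cite{NO09} and its
push-sum extension by Nedi\'c and Olshevsky \cite{NO15} address the following
problem. A set $\mathcal V=\{1,\ldots,n\}$ of $n\ge2$ agents communicates in rounds
$t=0,1,\ldots$ over directed graphs $\mathbb G(t)$ with self-arcs at all vertices.
Agent $j$ can send to agent $i$ in round $t$ if $(j,i)$ is an arc of $\mathbb G(t)$.
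Together the agents are to minimize
\[
f(z)=\frac1n\sum_{i=1}^n f_i(z),
\]
where $f_i:\R^d\to\R$ is convex, is available to agent $i$ alone, and has all its
subgradients bounded in 2-norm by $G_i>0$. We fix a minimizer $z^*$ and a number
$R>0$ with $\|z^*\|\le R$. All agents start at the origin. We also let the agents
differ in speed: a subgradient requested by agent $i$ at time $t$ becomes
available at time $t+\tau_i$, where $\tau_i$ is a positive integer. The customary
model has $\tau_i=1$. Throughout,
\[
\tau=\max_i\tau_i,\qquad \Gamma=\sum_{i=1}^nG_i,\qquad
\Lambda=\frac1n\sum_{i=1}^nG_i\sqrt{\tau_i}.
\]

Lin and Liu proved that subgradient-push has error $O(1/\sqrt T)$ \cite{LL22}, and
then that this rate survives when every agent chooses, in every round, whether
its subgradient step precedes or follows its push \cite{LL23}. The constant in
their bound is exponential in $n$, and their agents must share one stepsize, one
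kind of optimization step, and one speed.

Several lines of work bear on these restrictions. For fixed doubly stochastic
weights, Olshevsky \cite{Ol22} showed that the distributed subgradient method
becomes network independent under stepsizes $t^{-p}$ with $1/2<p<1$, at the slower
rate $t^{p-1}$, and that this can fail for $p=1/2$. Primal-dual methods with inner
loops confine the network to an $O(1/T)$ term on fixed undirected graphs
\cite{LLZ,Sc18} and under time-varying, average-preserving gossip \cite{Ko24}. They
are optimal up to constant factors and are tuned to spectral parameters of the
network. On time-varying directed graphs, a primal-dual iteration can be combined
with multiple push-sum rounds \cite{AH19}. Unequal speeds are treated in
\cite{ZY20,TR24}; for distinct costs, the time bound in \cite{TR24} grows with the
computing time of the slowest agent. Recently, Wu et al.\ \cite{Wu26} obtained the
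rate $O(1/\sqrt T)$ for the last iterate of the classical stochastic method on a
fixed undirected graph, with a network-dependent constant.

This paper keeps the messages and the arbitrary switching of \cite{LL23} and
changes the vector that an agent feeds into them. We prove a separation property:
whatever optimizers the agents run privately, the error of every agent is at most
the average of their private errors plus a lower-order network term. For
subgradient agents the leading term is $R\Lambda/\sqrt T$, and we prove that it is
optimal, constant included. Agents with smoother costs or stronger oracles
contribute less, without informing anyone. To our knowledge, the works above give
neither the separation property nor this constant.

\section{Heterogeneous Subgradient-Push}

We work under the network assumptions of \cite{LL23}.

\begin{assumption}\label{as:net}
Each $W(t)=[w_{ij}(t)]$ is column stochastic, with $w_{ij}(t)\ge\beta>0$ if $(j,i)$
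is an arc of $\mathbb G(t)$ and $w_{ij}(t)=0$ otherwise. For some integer $L\ge1$,
the union of any $L$ consecutive graphs is strongly connected.
\end{assumption}

Given inputs $u_i(t)\in\R^d$ and arbitrary switching signals
$\sigma_i(t)\in\{0,1\}$, consider
\begin{align}
x_i(t+1)&=\sum_jw_{ij}(t)\big[x_j(t)+\sigma_j(t)u_j(t)\big]
+\big(1-\sigma_i(t)\big)u_i(t), & x_i(0)&=0,\label{eq:x}\\
y_i(t+1)&=\sum_jw_{ij}(t)y_j(t), & y_i(0)&=1,\label{eq:y}
\end{align}
and put $z_i(t)=x_i(t)/y_i(t)$. For a positive non-increasing stepsize
$\alpha(t)$, let
\[
A(T)=\sum_{t<T}\alpha(t),\qquad \hat z_k(T)=\frac1{A(T)}\sum_{t<T}\alpha(t)z_k(t).
\]
The algorithm of \cite{LL23} takes $u_i(t)=-\alpha(t)g_i(t)$ with
$g_i(t)\in\partial f_i(z_i(t))$. For $\tau_i=1$, $G_i\le G$, $\beta=1/n$, and
$\alpha(t)=1/\sqrt T$, Theorem~2 of that paper gives
\begin{equation}\label{eq:old}
f(\hat z_k(T))-f(z^*)\le\frac{\|z^*\|^2+G^2}{2\sqrt T}
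+O\Big(\frac{Ln^{2nL+1}G^2}{\sqrt T}\Big).
\end{equation}
The network cannot be removed from the leading term by a sharper analysis or a
better fixed stepsize. The following example, in the spirit of \cite{Ol22}, shows
this.

\begin{proposition}\label{pr:old}
Let $n=2$, $d=1$, $w_{12}=w_{21}=\beta\le1/4$, and $T\ge1/\beta$. For every fixed
stepsize $\alpha>0$ there are convex $1$-Lipschitz $f_1,f_2$ with $|z^*|\le1$ for
which the algorithm of \cite{LL23}, under any switching signals, has
$\max_kf(\hat z_k(T))-f(z^*)\ge1/(17\sqrt{\beta T})$.
\end{proposition}

\pf{Proposition~\ref{pr:old}}
Here $z_i=x_i$. First take $f_1=f_2=\theta|z-1|$ with
$\theta=\min\{1,1/(2\alpha T)\}$. Then $|x_i(t)|\le2\alpha\theta t$, so
$|\hat z_k(T)|\le1/2$ and the error is at least $\theta/2$.

Next take $f_1=(|z|+2z)/3$ and $f_2=(|z|-2z)/3$, so that $f=|z|/3$, $g_1\ge1/3$, and
$g_2\le-1/3$. Since $1-2\beta\ge1/2$, the difference $\Delta=x_2-x_1$ satisfies
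$\Delta(t+1)\ge(1-2\beta)\Delta(t)+\alpha/3$. Its average over $t<T$ is therefore at
least $\frac{\alpha}{6\beta}(1-\frac1{2\beta T})\ge\frac{\alpha}{12\beta}$, and one
agent has error at least $\alpha/(72\beta)$. The larger of $\theta/2$ and
$\alpha/(72\beta)$ is at least $(288\beta T)^{-1/2}$.
\eop

\section{Heterogeneous Splitting}

Fix any $\rho>0$ and a positive non-decreasing sequence $D(t)$, and let $\Pi_t$ be
the projection onto the ball of radius $D(t)$ about the origin. In round $t$, agent
$i$ holds a private \emph{proposal} $v_i(t)\in\R^d$. It runs
\eqref{eq:x}--\eqref{eq:y} with the input defined by
\begin{equation}\label{eq:s}
s_i(t+1)=\Pi_t\big[s_i(t)+\alpha(t)\big(v_i(t)-z_i(t)\big)\big],\qquad
u_i(t)=s_i(t+1)-s_i(t),\qquad s_i(0)=0.
\end{equation}
Each message still consists of one vector and one scalar. The agent's
\emph{iterate} and \emph{anchor} are
\begin{equation}\label{eq:qa}
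q_i(T)=\frac1{A(T)}\sum_{t<T}\alpha(t)v_i(t),\qquad a_i(t)=2z_i(t_i)-s_i(t_i),
\end{equation}
where $t_i=t_i(t)\ge0$ is any time with $t-\tau<t_i\le t$. The agent may produce its
proposals in any way. Their quality is measured by its \emph{private residual}
\begin{equation}\label{eq:r}
r_i(T)=A(T)\big[f_i(q_i(T))-f_i(z^*)\big]
+\rho\sum_{t<T}\alpha(t)\big(v_i(t)-a_i(t)\big)^\top\big(v_i(t)-z^*\big),
\end{equation}
and we call $r_i(T)/A(T)$ its \emph{private error}.

For example, a \emph{proximal} agent lets $v_i(t)$ minimize
$f_i(v)+\frac\rho2\|v-a_i(t)\|^2$. Then $\rho(a_i(t)-v_i(t))\in\partial f_i(v_i(t))$,
and convexity gives $r_i(T)\le0$. With proximal agents, current anchors, exact
averaging, and no projection, the scheme is relaxed Douglas--Rachford splitting
\cite{LM79,EB92}, so we call it \emph{heterogeneous splitting}. Replacing the average
in such a method by a tracked one is an idea found in \cite{Fa20}, and replacing
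proximal steps by subgradient steps is the idea of sliding \cite{LLZ}.

An agent with only a subgradient oracle can use the following rule, in which the
index $i$ is mostly suppressed. Slot $m\ge0$ consists of the rounds
$m\tau_i\le t<(m+1)\tau_i$. Let $\omega_m$ be the sum of $\alpha(t)$ over this slot and
$Q_N=\sum_{m<N}\omega_m^2$. Throughout the slot the agent keeps the anchor
$a^m=2z_i(m\tau_i)-s_i(m\tau_i)$ and the proposal $v^m$, where $b^0=0$ and
\begin{equation}\label{eq:rule}
v^m=\frac{b^m-\omega_mh^m+\rho\omega_ma^m}{M_m+\rho\omega_m},\qquad
g^m\in\partial f_i(q^m),\qquad
b^{m+1}=M_mv^m-\omega_m(g^m-h^m).
\end{equation}
Here $q^m=q_i((m+1)\tau_i)$. This point is known at the start of slot $m$, so $g^m$
arrives in time for slot $m+1$. The numbers $0<M_0\le M_1\le\cdots$ act as private
inverse stepsizes, and $h^m$ is a private guess of $g^m$. We use three choices:
\begin{itemize}
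\item[(R1)] $h^m=0$ and $M_m=(G_i/R)\sqrt{2Q_{m+1}}$;
\item[(R2)] for a known horizon $T$: $h^m=0$ and
$M_m=(G_i/R)\sqrt{Q_{\lceil T/\tau_i\rceil}}$;
\item[(R3)] for a fixed stepsize: $h^0=0$, $h^m=g^{m-1}$, and
$M_m=(\omega_0/R)\big(4G_i^2+\sum_{l<m}\|g^l-h^l\|^2\big)^{1/2}$.
\end{itemize}
Evaluating subgradients at a running average is due to Nesterov and Shikhman
\cite{NS15}. Combining this with guesses and adaptive stepsizes follows
\cite{Cu19,Jo20}.

Our bounds concern
\[
E(T)=\max_{k\in\mathcal V}\max\big\{f(q_k(T)),f(\hat z_k(T))\big\}-f(z^*).
\]
They thus cover the averages $\hat z_k$ studied in \cite{LL23} (and, by convexity,
their mean over $k$), as well as the last term of the sequence $q_k$ along which
agent $k$ evaluates subgradients.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:net} hold and let the switching signals be arbitrary.
\begin{itemize}
\item[1)] With $\alpha(t)=(t+1)^{-1/3}$, $D(t)=\log(t+3)$, and rule (R1) at all agents,
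\[
E(T)\le\frac{2\sqrt6}{3}\cdot\frac{R\Lambda}{\sqrt T}
+O\Big(\frac{\log^3T}{T^{2/3}}\Big)\qquad\text{as }T\to\infty.
\]
\item[2)] With $\alpha(t)=T^{-1/3}$, $D(t)=\log(T+3)$, and rule (R2) at all agents,
\[
E(T)\le\frac{R\Lambda}{\sqrt T}+O\Big(\frac{\log^2T}{T^{2/3}}\Big)
\qquad\text{as }T\to\infty,
\]
where the remainder depends only on $n,L,\beta,\rho,R$ and the $G_i,\tau_i$.
\end{itemize}
\end{theorem}

Agent $i$ needs only $R$, $G_i$, and $\tau_i$ to tune its rule. Part~1 needs no
horizon, and it gives the order $1/\sqrt T$ where the square-summable stepsizes of
\cite{LL23} give bounds of slower order. The constant in part~2 is optimal by
Theorem~\ref{th:lower} below. A slow agent has limited effect: if all $G_i=G$ and
just one agent has $\tau_i>1$, then $\Lambda\le2G$ as long as $\tau\le n^2$, whereas
waiting for that agent would put $G\sqrt\tau$ in place of $\Lambda$.

Theorem~\ref{th:main} will be derived from the following explicit bound, which is
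the separation property. Let
\[
B=(n-1)L,\qquad \eta=\beta^B,\qquad H=5\tau B/\eta^2,\qquad
\bar r(T)=\frac1n\sum_{i=1}^nr_i(T).
\]

\begin{theorem}\label{th:sep}
Let Assumption~\ref{as:net} hold, and suppose that for all $t\ge0$,
\begin{equation}\label{eq:cond}
\alpha(t)\le\frac1{4H},\qquad D(t)\ge R+\frac\Gamma\rho.
\end{equation}
Then, for all proposals, all switching signals, and all $T\ge1$,
\begin{equation}\label{eq:sep}
E(T)\le\frac{\bar r(T)}{A(T)}
+\frac{\rho D(T)^2}{A(T)}\Big(\frac12+32H^2\sum_{t<T}\alpha^3(t)\Big).
\end{equation}
If a run of infinite length satisfies \eqref{eq:cond} only for $t\ge t_0$, then
\eqref{eq:sep} holds for $T\ge t_0$ with an additional term $O(D(T)/A(T))$.
\end{theorem}

For a fixed stepsize $\alpha$, the network enters \eqref{eq:sep} through a term of
order $\alpha^2$, while the corresponding term in \cite{LL23} has order $\alpha$.
Moreover, $\alpha$ no longer sets the length of the subgradient steps. These two
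facts make the network term $o(1/\sqrt T)$. The constant $H$ is still exponential in
$nL$, so the bound can take a long time to be dominated by its leading term.

\subsection{Analysis}

For stacked vectors $p=(p_1,\ldots,p_n)$ and $p'$ with blocks in $\R^d$, write
$\ip{p}{p'}=\frac1n\sum_ip_i^\top p_i'$, $\|p\|_n=\ip pp^{1/2}$, and
$\bar p=\frac1n\sum_ip_i$. A vector in $\R^d$ is identified with the stack of $n$ copies
of itself. The first lemma is a version of the perturbed push-sum estimates in
\cite{NO15,LL23}.

\begin{lemma}\label{le:track}
Under Assumption~\ref{as:net}, for any inputs, \eqref{eq:x}--\eqref{eq:y} satisfy
$\bar x(t)=\sum_{l<t}\bar u(l)$ and
\[
\max_i\|z_i(t)-\bar x(t)\|\le\varepsilon(t):=\sum_{l<t}\kappa(t-1-l)\|u(l)\|_n,
\qquad \kappa(j)=\frac{2n}\eta(1-n\eta)^{\lfloor j/B\rfloor}.
\]
Moreover, $\sum_{j\ge0}\kappa(j)=2B/\eta^2$.
\end{lemma}

\pf{Lemma~\ref{le:track}}
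The set of agents reached from a given agent never shrinks, and it gains a member
in every $L$ rounds until it equals $\mathcal V$. Hence every product of $B$
consecutive weight matrices has all entries at least $\eta$. In particular
$n\eta\le1$. Since $\sum_iy_i(t)=n$, we get $y_i(t)\ge n\eta$ for $t\ge B$, while
$y_i(t)\ge\beta^t\ge\eta$ for $t<B$.

Subtracting $\eta$ from every entry of such a product leaves a nonnegative matrix
with column sums $1-n\eta$ that acts in the same way on stacks $\zeta$ with
$\bar\zeta=0$. On these stacks the product therefore contracts $\sum_i\|\zeta_i\|$ by
the factor $1-n\eta$. A single $W(t)$ preserves $\bar\zeta=0$ and does not increase
this norm.

Let $\epsilon_i=\sum_jw_{ij}\sigma_ju_j+(1-\sigma_i)u_i$. Column stochasticity gives
$\bar\epsilon=\bar u$, which proves the formula for $\bar x$, and
$\sum_i\|\epsilon_i\|\le\sum_i\|u_i\|\le n\|u\|_n$. The vectors
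$\zeta_i=x_i-y_i\bar x$ start at zero and obey
\[
\zeta_i(t+1)=\sum_jw_{ij}(t)\zeta_j(t)+\big[\epsilon_i(t)-y_i(t+1)\bar u(t)\big].
\]
The brackets sum to zero over $i$, and their norms sum to at most $2n\|u(t)\|_n$.
Unrolling the recursion and dividing by $y_i(t)\ge\eta$ proves the estimate. The
last claim is a geometric series.
\eop

The next lemma is the central step. The reflection in the anchor yields a negative
term quadratic in $v-z$. The tracking errors are themselves driven by
$\alpha(v-z)$, so this term will absorb them.

\begin{lemma}\label{le:energy}
Let $v(t),z(t),a(t)$ be arbitrary sequences of stacks, and let $s(t)$ follow
\eqref{eq:s} with $D(0)\ge R+\Gamma/\rho$. Put $p=v-z$ and $D=D(T)$. Suppose that for
each $t<T$ there are a stack $\tilde s(t)$ with $\max_i\|\tilde s_i(t)\|\le D$ and
mean $c(t)$, and a number $\phi(t)$, such that
\begin{equation}\label{eq:phi}
\max_i\|z_i(t)-c(t)\|\le\phi(t)/2,\qquad \|a(t)-2c(t)+\tilde s(t)\|_n\le\phi(t).
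\end{equation}
Then, with the argument $t$ omitted inside the sum,
\begin{equation}\label{eq:energy}
A(T)E(T)\le\bar r(T)+\frac{\rho D^2}2+\rho\sum_{t<T}\alpha\Big[4D\phi+\phi^2
+\|p\|_n\|s-\tilde s\|_n-\Big(\frac14-\frac\alpha2\Big)\|p\|_n^2\Big].
\end{equation}
\end{lemma}

\pf{Lemma~\ref{le:energy}}
Write $A=A(T)$, $q=q(T)$, and $\hat c=\sum_{t<T}\alpha c/A$. Let $o$ be $q_k$ or
$\hat z_k(T)$, and choose $\gamma_i\in\partial f_i(o)$. Then
\[
f(o)-\frac1n\sum_if_i(q_i)\le\ip\gamma{o-q}.
\]
If $o=q_k$, set $\lambda_i=-\gamma_i$ for $i\ne k$ and
$\lambda_k=\sum_{i\ne k}\gamma_i$. Since $\bar\lambda=0$, we have
$\ip\gamma{o-q}=\ip\lambda{q-\hat c}$. If $o=\hat z_k(T)$, set $\lambda=-\gamma$. Then
$\ip\gamma{o-q}\le\ip\lambda{q-\hat c}+\Gamma\|o-\hat c\|$, where $\Gamma\le\rho D$ and
$A\|o-\hat c\|\le\sum_{t<T}\alpha\phi/2$. In both cases $\|\lambda_i\|\le\Gamma$, and
\eqref{eq:r} gives
\begin{equation}\label{eq:start}
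A\big[f(o)-f(z^*)\big]\le\bar r(T)+\rho\sum_{t<T}\alpha\Big[\frac{D\phi}2-J\Big],
\qquad J=\ip{v-a}{v-z^*}-\frac1\rho\ip\lambda{v-c}.
\end{equation}

Let $s^*=z^*+\lambda/\rho$, so that $\|s_i^*\|\le R+\Gamma/\rho$, and let $e=z-c$ and
$\xi=a-2c+\tilde s$. We have
\[
v-a=(v-c)+(\tilde s-c)-\xi,\qquad v-z^*=(v-c)+(c-z^*),
\]
and $\ip{\tilde s-c}{c-z^*}=0$ because $\tilde s-c$ has mean zero. Consequently,
\[
J=\|v-c\|_n^2-\ip\xi{v-c}+\ip{v-c}{\tilde s-s^*}-\ip\xi{c-z^*}.
\]
Now $v-c=p+e$, and each of $\tilde s,s^*,c,z^*$ has norm at most $D$. By
\eqref{eq:phi},
\begin{align*}
\|v-c\|_n^2-\ip\xi{v-c}&\ge\tfrac12\|p+e\|_n^2-\tfrac12\phi^2
\ge\tfrac14\|p\|_n^2-\phi^2,\\
\ip{v-c}{\tilde s-s^*}&\ge\ip p{s-s^*}-\|p\|_n\|s-\tilde s\|_n-D\phi,\\
\ip\xi{c-z^*}&\le2D\phi.
\end{align*}
Finally, $\Pi_t$ is nonexpansive and fixes every $s_i^*$, so
\begin{equation}\label{eq:proj}
2\alpha(t)\ip{p(t)}{s(t)-s^*}\ge\|s(t+1)-s^*\|_n^2-\|s(t)-s^*\|_n^2
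-\alpha^2(t)\|p(t)\|_n^2.
\end{equation}
Summing yields
$\sum_{t<T}\alpha\ip p{s-s^*}\ge-D^2/2-\sum_{t<T}\alpha^2\|p\|_n^2/2$. Substituting
these estimates into \eqref{eq:start} proves \eqref{eq:energy}.
\eop

\pf{Theorem~\ref{th:sep}}
We apply Lemma~\ref{le:energy} with $\tilde s=s$. By Lemma~\ref{le:track},
$c(t)=\bar s(t)=\bar x(t)$. From \eqref{eq:qa},
\[
a_i(t)-2c(t)+s_i(t)=2\big(z_i(t_i)-c(t_i)\big)
+\sum_{l=t_i}^{t-1}\big(u_i(l)-2\bar u(l)\big).
\]
Since $\|u-2\bar u\|_n=\|u\|_n$, condition \eqref{eq:phi} holds with
\[
\phi(t)=2\sum_{j=0}^{\tau-1}\varepsilon(t-j)+\sum_{j=1}^{\tau-1}\|u(t-j)\|_n,
\]
where terms at negative times are zero. Thus
$\phi(t)=\sum_{l<t}\chi(t-l)\|u(l)\|_n$ for a nonnegative sequence $\chi$ whose sum is
at most $4\tau B/\eta^2+\tau-1\le H$. Also $\|u(l)\|_n\le\alpha(l)\|p(l)\|_n$, because
$\Pi_l$ fixes $s_i(l)$. Using $\alpha(t)\le\alpha(l)$ for $l<t$, and the
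Cauchy--Schwarz inequality for the second estimate, we obtain
\[
\sum_{t<T}\alpha\phi\le H\sum_{t<T}\alpha^2\|p\|_n,\qquad
\sum_{t<T}\alpha\phi^2\le H^2\sum_{t<T}\alpha^3\|p\|_n^2.
\]
The sum in \eqref{eq:energy} is therefore at most
\begin{equation}\label{eq:last}
\sum_{t<T}\alpha\Big[4DH\alpha\|p\|_n
-\Big(\frac14-\frac\alpha2-H^2\alpha^2\Big)\|p\|_n^2\Big].
\end{equation}
By \eqref{eq:cond} and $H\ge5$, the factor in parentheses is at least $1/8$.
Maximizing over $\|p\|_n$ bounds each summand by $32D^2H^2\alpha^3$, which proves
\eqref{eq:sep}.

Suppose now that \eqref{eq:cond} holds only for $t\ge t_0$ and that $T\ge t_0$. The
only steps affected are \eqref{eq:proj} and the bound on the summands of
\eqref{eq:last}, for $t<t_0$. The finitely many vectors $s(t),s(t+1),p(t)$ involved do
not depend on $T$, and $\|s^*\|_n\le R+\Gamma/\rho$. These rounds thus add $O(D(T))$ to
the bound on $A(T)E(T)$.
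\eop

It remains to bound the private residuals. This is a single-agent matter, and we
adapt the arguments of \cite{NS15,Cu19,Jo20} to include the anchor.

\begin{lemma}\label{le:private}
Let $N=\lceil T/\tau_i\rceil$. For arbitrary anchors $a^m$, rule (R1) gives
$r_i(T)\le RG_i\sqrt{2Q_N}$ and rule (R2) gives $r_i(T)\le RG_i\sqrt{Q_N}$. If, for
some $\nu\in[0,1/3)$, one has $\|g-g'\|\le C\|x-x'\|^\nu$ whenever
$g\in\partial f_i(x)$ and $g'\in\partial f_i(x')$, then rule (R3) gives
\begin{equation}\label{eq:holder}
\frac{r_i(T)}{A(T)}\le\frac{3CR^{1+\nu}}{2\sqrt{1-3\nu}}
\Big(\frac{\tau_i}T\Big)^{\frac{1+3\nu}2}+\frac{5RG_i\tau_i}{2T}.
\end{equation}
\end{lemma}

\pf{Lemma~\ref{le:private}}
Put $P^m=\omega_m[g^m+\rho(v^m-a^m)]$ and $\delta_m=\|g^m-h^m\|$. By \eqref{eq:rule},
$P^m=b^m-b^{m+1}$ and $M_mv^m=b^{m+1}+\omega_m(g^m-h^m)$. Hence
\begin{align*}
2M_m(P^m)^\top v^m&=\|b^m\|^2-\|b^{m+1}\|^2-\|P^m\|^2+2\omega_m(P^m)^\top(g^m-h^m)\\
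&\le\|b^m\|^2-\|b^{m+1}\|^2+\omega_m^2\delta_m^2.
\end{align*}
Divide by $2M_m$ and sum. Since $M_m$ is non-decreasing, $b^0=0$, and
$(b^N)^\top z^*\le\|b^N\|^2/(2M_{N-1})+M_{N-1}R^2/2$, we get
\[
\sum_{m<N}(P^m)^\top(v^m-z^*)\le\frac{M_{N-1}R^2}2
+\sum_{m<N}\frac{\omega_m^2\delta_m^2}{2M_m}.
\]
Let $A_m=A(m\tau_i)$, $F_m=f_i(q^m)-f_i(z^*)$, and, for $m\ge1$,
\[
\Delta_m=f_i(q^{m-1})-f_i(q^m)-(g^m)^\top(q^{m-1}-q^m)\ge0.
\]
The identity $\omega_m(v^m-q^m)=A_m(q^m-q^{m-1})$ and convexity give
\[
\omega_m(g^m)^\top(v^m-z^*)\ge A_{m+1}F_m-A_mF_{m-1}+A_m\Delta_m,
\]
where terms multiplied by $A_0=0$ are absent. Summing, we arrive at
\begin{equation}\label{eq:regret}
r_i(N\tau_i)\le\frac{M_{N-1}R^2}2+\sum_{m<N}\frac{\omega_m^2\delta_m^2}{2M_m}
-\sum_{m=1}^{N-1}A_m\Delta_m.
\end{equation}
The proposal and anchor are constant within a slot, so convexity of $f_i$ bounds
$r_i(T)$ by a convex combination of $r_i((N-1)\tau_i)$ and $r_i(N\tau_i)$, where
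$r_i(0)=0$. The estimates of \eqref{eq:regret} below apply to both of these.

Under (R1) and (R2), $\delta_m\le G_i$. The claim for (R2) is immediate. The claim
for (R1) follows from the inequality
$\sum_m\theta_m(\sum_{l\le m}\theta_l)^{-1/2}\le2(\sum_m\theta_m)^{1/2}$ for
nonnegative $\theta_m$, with zero terms omitted.

Under (R3), $\omega_m=\omega_0$, $A_m=m\omega_0$, $\delta_0\le G_i$, and
$\delta_m\le2G_i$. The same inequality bounds the first two terms of
\eqref{eq:regret} by $\omega_0R[G_i+\frac32(\sum_{m<N}\delta_m^2)^{1/2}]$. Choose
$\pi_m\ge0$ with $\sum\pi_m^2\le1$ and $\sum\pi_m\delta_m=(\sum\delta_m^2)^{1/2}$, where
all sums from now on run over $1\le m\le N-1$. Then
\[
\frac{r_i(N\tau_i)}{\omega_0}\le\frac52RG_i+\sum m\,(\theta_m\delta_m-\Delta_m),
\qquad \theta_m=\frac{3R\pi_m}{2m}.
\]
If $\delta_m>0$, let $x'=q^{m-1}-\theta_m(g^{m-1}-g^m)/\delta_m$. Convexity and the
H\"older condition give
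\[
f_i(q^m)+(g^m)^\top(x'-q^m)\le f_i(x')\le
f_i(q^{m-1})+(g^{m-1})^\top(x'-q^{m-1})+\frac{C\theta_m^{1+\nu}}{1+\nu}.
\]
This says that $\theta_m\delta_m-\Delta_m\le C\theta_m^{1+\nu}/(1+\nu)$, which is also
true if $\delta_m=0$. Since $(3/2)^\nu\le1+\nu$, H\"older's inequality yields
\begin{align*}
\sum m\,(\theta_m\delta_m-\Delta_m)
&\le\frac32CR^{1+\nu}\sum\pi_m^{1+\nu}m^{-\nu}\\
&\le\frac32CR^{1+\nu}\Big(\sum m^{-\frac{2\nu}{1-\nu}}\Big)^{\frac{1-\nu}2}
\le\frac{3CR^{1+\nu}(N-1)^{\frac{1-3\nu}2}}{2\sqrt{1-3\nu}}.
\end{align*}
Now use $N-1\le T/\tau_i$ and $\omega_0/A(T)=\tau_i/T$.
\eop

\pf{Theorem~\ref{th:main}}
1) Condition \eqref{eq:cond} holds from some time on. We have
$A(T)=\frac32T^{2/3}+O(1)$ and $\sum_{t<T}\alpha^3(t)\le1+\log T$. By the
Cauchy--Schwarz inequality,
$Q_N\le\tau_i\sum_{t<T+\tau_i}\alpha^2(t)\le3\tau_i(T+\tau_i)^{1/3}$. Thus
$r_i(T)\le RG_i\sqrt{6\tau_i}\,(T+\tau_i)^{1/6}$, and Theorem~\ref{th:sep} gives the
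claim.

2) For large $T$, condition \eqref{eq:cond} holds at all times. Here $A(T)=T^{2/3}$,
$\sum_{t<T}\alpha^3(t)=1$, and $Q_N\le T^{-2/3}\tau_i(T+\tau-1)$. Therefore
\[
E(T)\le\frac{R\Lambda}{\sqrt T}\sqrt{1+\frac{\tau-1}T}
+\rho\Big(\frac12+32H^2\Big)\frac{\log^2(T+3)}{T^{2/3}},
\]
which is the stated bound.
\eop

Knowledge of $R$ and $G_i$ serves only to optimize the constant. In the setting of
part~2 with $\tau_i=1$ and $G_i\le G$, the untuned choice $h^m=0$,
$M_m=\alpha\sqrt T$ in \eqref{eq:regret} gives
$E(T)\le(\|z^*\|^2+G^2)/(2\sqrt T)+o(1/\sqrt T)$. This is \eqref{eq:old} with its
second term reduced to $o(1/\sqrt T)$.

\subsection{A Lower Bound}

We now give an algorithm more power than any network provides. A \emph{planner} is a
centralized, possibly randomized, algorithm that may submit one point to every
agent at each time $t<T$, even while earlier requests are pending. At time
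$t+\tau_i$ it receives the value and the entire subdifferential of $f_i$ at that
point. At time $T$ it outputs a point $o$.

\begin{theorem}\label{th:lower}
Fix $n,T,R$, the $G_i,\tau_i$, and $\epsilon>0$. If $d$ is large enough, then for
every planner there are convex $G_i$-Lipschitz functions $f_i$ such that $f$ has a
minimizer $z^*$, all its minimizers have norm at most $R$, and
\[
\mathbb E f(o)-f(z^*)\ge\frac{R\Lambda}{\sqrt{T+\tau}}-\epsilon.
\]
\end{theorem}

Together with Theorem~\ref{th:main}, this shows that the best dimension-free
worst-case error is $(1+o(1))R\Lambda/\sqrt T$ on every network satisfying
Assumption~\ref{as:net}. For $\tau=1$ the construction is essentially the
single-agent one of \cite{DT16}, and the use of a random frame is standard
\cite{Wo18}. The added ingredient is to build $f_i$ from sliding windows of length
$\tau_i$ in one common frame, so that the losses of all agents add up at a single
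point.

\pf{Theorem~\ref{th:lower}}
Let $m=T+\tau$, $0<\delta\le R$, and let $e_1,\ldots,e_m$ be a uniformly random
orthonormal family in $\R^d$. Define $R_i=R\sqrt{\tau_i/m}\le R$ and
\[
\psi_{i,l}=\frac{e_{l+1}+\cdots+e_{l+\tau_i}}{\sqrt{\tau_i}},\qquad
f_i(x)=G_i\max\Big\{\|x\|-R-R_i,\ \max_{0\le l\le T}
\big(\psi_{i,l}^\top x-l\delta\big)\Big\}.
\]
Each $f_i$ is convex and $G_i$-Lipschitz. At $x^\circ=-R\sum_je_j/\sqrt m$ we have
$f_i(x^\circ)=-G_iR_i$, whereas $f_i(x)>-G_iR_i$ when $\|x\|>R$. So the minimizers of
$f$ exist and have norm at most $R$, and $f(z^*)\le-R\Lambda/\sqrt m$.

Let $f_i^t$ be defined like $f_i$ but with $l\le t$. It depends only on
$e_1,\ldots,e_{t+\tau_i}$. Consider the modified run in which requests made at time
$t$ are answered using $f_i^t$. By induction, every point $x$ chosen at time $t$ in
this run, including $o$ at time $T$, depends only on $e_1,\ldots,e_t$ and the planner's
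randomness. Conditionally on these, each $e_j$ with $j>t$ is uniform on the unit
sphere of a space of dimension $d-t$. Let $\theta=\delta/(9R\sqrt\tau)$. By Chebyshev's
inequality and a union bound, with probability at least
$1-(nT+1)m/(\theta^2(d-m))$ we have $|e_j^\top x|\le\theta\|x\|$ for all such $t$, $x$,
and $j>t$.

On this event, $|\psi_{i,l}^\top x|\le\delta\|x\|/(9R)$ for $l\ge t$. If $\|x\|\le4R$,
this is less than $\delta/2$, so at $x$ every affine piece with $l>t$ is strictly
below the piece with $l=t$. If $\|x\|>4R$, every such piece is at most
$\|x\|/9<\|x\|-2R$. In both cases $f_i=f_i^t$ near $x$. By induction, the true run
coincides with the modified one. The same two cases at $t=T$ give
$f_i(o)\ge-G_i(T+1)\delta$.

Thus the error is at least $R\Lambda/\sqrt m-\Gamma(T+1)\delta/n$ on this event, and it
is always nonnegative. Taking $\delta$ small and then $d$ large proves the bound on
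average over the frame, and hence for some fixed frame.
\eop

\subsection{A Special Case}

Suppose that the agents can agree on a common multiple $K$ of the $\tau_i$. The
network term can then be made nearly $O(1/T)$ by feeding the network only once
every $K$ rounds. This resembles the use of multiple consensus rounds in
\cite{AH19}, but here computing continues while the network mixes.

Let $T$ be a multiple of $K$, let $\alpha(t)=1/(8K)$, and let $D(t)=D$ with projection
$\Pi$. Epoch $j$ consists of the rounds $jK\le t<(j+1)K$. During it, agent $i$ uses
the anchor $a_i[j]=2z_i(jK)-s_i[j-1]$, where $s_i[-1]=s_i[0]=0$. With $v_i[j]$ the mean
of its proposals over the epoch, it replaces \eqref{eq:s} by
\[
s_i[j+1]=\Pi\Big[s_i[j]+\tfrac18\big(v_i[j]-z_i(jK)\big)\Big],\qquad
u_i((j+1)K)=s_i[j+1]-s_i[j].
\]
All other inputs are zero. The definitions of $q_i$ and $r_i$ are unchanged.

\begin{theorem}\label{th:epoch}
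Let Assumption~\ref{as:net} hold, $D\ge R+\Gamma/\rho$, and
$K>B\lceil\log(4nT/\eta)/(n\eta)\rceil$. Then, for all proposals, all switching
signals, and all $k\in\mathcal V$,
\[
f(q_k(T))-f(z^*)\le\frac1n\sum_{i=1}^n\frac{r_i(T)}{A(T)}+\frac{\rho D^2(4K+32)}T.
\]
The private error $r_i(T)/A(T)$ is at most $RG_i\sqrt{\tau_i/T}$ under (R2), at most
the right side of \eqref{eq:holder} under (R3) and the H\"older condition of
Lemma~\ref{le:private}, and at most zero for a proximal agent.
\end{theorem}

\pf{Theorem~\ref{th:epoch}}
The inputs applied before round $jK$ add up to $s[j-1]$, so $\bar x(jK)$ is the mean
of $s[j-1]$. Let $I=\lceil\log(4nT/\eta)/(n\eta)\rceil$. Then
$(1-n\eta)^I\le\eta/(4nT)\le1/2$, and $K\ge BI+1$ gives
\[
\sum_{l\ge1}\kappa(lK-1)\le\frac{2n}\eta\sum_{l\ge1}(1-n\eta)^{lI}\le\frac1T.
\]
As $\|u(t)\|_n\le2D$, Lemma~\ref{le:track} yields
$\max_i\|z_i(jK)-\bar x(jK)\|\le2D/T$.

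Apply Lemma~\ref{le:energy} to the $T/K$ epochs, with stepsize $1/8$,
$\tilde s[j]=s[j-1]$, and $\phi=4D/T$. The total weight $T/(8K)$ and the iterates $q_i$
are the same as for the rounds. The residuals are no larger, because
$v\mapsto(v-a)^\top(v-z^*)$ is convex. With $p[j]=v[j]-z(jK)$ and $p[-1]=0$,
\[
\sum_j\|p[j]\|_n\|s[j]-s[j-1]\|_n\le\frac18\sum_j\|p[j]\|_n\|p[j-1]\|_n
\le\frac18\sum_j\|p[j]\|_n^2.
\]
Since $1/8<1/4-1/16$, the terms of \eqref{eq:energy} containing $p$ have a nonpositive
sum. After division by $T/(8K)$, the terms other than $\bar r(T)$ total at most
$\rho D^2(4K/T+16/T+16/T^2)$. The bounds on the private errors follow from
Lemma~\ref{le:private} and the remark after \eqref{eq:r}.
\eop

If bounds on $n$, $L$, and $1/\beta$ are known, $K$ can be of order $\log T$.
Otherwise, $K$ of order $\log^2T$ is admissible for large $T$. Rule (R3) uses neither
$\nu$ nor $C$, and $(1+3\nu)/2$ is the optimal exponent for a single agent with a
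$\nu$-H\"older gradient \cite{Ne15}. Each agent using (R3) thus contributes the
optimal order for its own smoothness $\nu<1/3$, even if it does not know that
smoothness and the other agents use different methods.

\section{Conclusion}

The freedom to reorder operations in push-sum optimization extends to the choice of
optimizer, private stepsize, and computing speed, with messages of the same size.
The resulting error is at most the average of the private errors plus a lower-order
network term. For subgradient agents it has the optimal leading term
$R\Lambda/\sqrt T$, which the original algorithm cannot attain with any fixed stepsize.
We have not shown that the horizon-free constant $2\sqrt6/3$ or the dependence of the
lower-order terms on the network is optimal. Computing times that vary unpredictably
are also left for future study.

\end{document}
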